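# Tight Lower Bounds for Kidney Exchange in a Model of Dynamic Programming with Representative Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kidney Exchange Problem asks for disjoint cycles and altruist-initiated chains, of bounded lengths, that serve at least $t$ recipients. Tian and Xiao recently solved it in $O^*(6.855^t)$ time by dynamic programming with representative sets. Their tables guard $2t$ vertices, and they suggest that stopping after $t$ edges might do better. We determine the limit of this approach in a model of dynamic programming whose replacement rules do not depend on the input graph. The model includes their algorithm and all $(\min,+)$ circuits for the minimum-cost problem. It allows any processing order and completes packings of $t$ edges for free. When cycles of length $t-1$ are allowed, we prove unconditionally that every program in the model has size $\Omega(4^t)$, already on $O(t^5)$ vertices. We determine the optimal base in the model for every cycle cap, provided that chains are allowed or the cap grows with $t$. We also show that the base is $4$ for Long Directed Cycle. A deterministic algorithm matches these bounds up to a factor $2^{o(t)}n^{O(1)}$.

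## 1 Introduction

A patient whose willing donor is incompatible can still obtain a kidney by trading donors with other patients. Such trades form cycles, or chains started by altruistic donors, and hospitals limit the lengths of both.

The participants form a directed compatibility graph $G$ without loops. The altruists form a set $B$ of vertices with no incoming edges. The *length* of a path or cycle is its number of edges. A *feasible packing* consists of vertex-disjoint cycles of length at most $l_c$ and paths of length at most $l_p$ that start in $B$.

> **Kidney Exchange Problem (KEP)**
>
> **Input:** A compatibility graph $G$, the set $B$, and integers $l_p,l_c,t$.
>
> **Output:** A *solution*, that is, a feasible packing with at least $t$ edges.

In *minimum-cost* KEP, edges have nonnegative costs and a cheapest solution is required.

A cycle cannot be trimmed, so an inclusion-minimal solution may consist of two cycles of length $t-1$. For this reason the algorithms below search for up to $2t$ vertices, which squares their exponential factor. We ask whether dynamic programming with representative sets can avoid this doubling.

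### 1.1 Related Work

Maiti and Dey [2022] showed that KEP is fixed-parameter tractable in $t$. Hébert-Johnson et al. [2024] obtained $O^*(4^t)$ randomized time and $O^*(14.34^t)$ deterministic time. Tian and Xiao [2026] reached $O^*(6.855^t)$ deterministically with the representative sets of Fomin et al. [2016]. They point to the doubling as the reason for the base $4$ in the randomized bound. They also propose to store only packings of length at most $t$ and to extend them in polynomial time.

Their first step is Long Directed Cycle, the problem of finding one cycle of length at least $t$. Zehavi [2016] solves it in $O^*(4^t)$ randomized time. Nederlof [2025] finds cheapest paths on $k$ vertices deterministically in $2^{k+o(k)}n^{O(1)}$ time with dynamic representative sets.

On the negative side, Directed $k$-Path has no $2^{o(k)}n^{O(1)}$ algorithm unless FPT = W[1] [Koana and Kumabe, 2026; Ajaykrishnan et al., 2026]. This carries over to KEP but gives no particular base. The lower bounds of Bollobás [1965] for representative families and of Koutis and Williams [2016] for group algebras concern a subroutine with a given parameter. They leave open which parameter KEP needs.

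Lower bounds for $(\min,+)$ circuits are known for many problems [Jerrum and Snir, 1982; Jukna, 2015; Kluk and Nederlof, 2025]. The usual method first discards all solutions except those with the fewest edges. For KEP these have exactly $t$ edges, so that method does not see the doubling.

### 1.2 Our Contribution and Method

We define *replacement programs*. Each state of such a program groups partial solutions that can replace one another. Let $T$ be the largest number of edges in a minimal solution other than a single cycle; Section 3 gives a formula. We prove three results.

1. If $l_c\ge t-1$ and there are at least $(6t)^5$ donor-recipient pairs, every replacement program has size at least $4^t/540$. More generally, size $2^{T-o(t)}$ is necessary whenever chains are allowed or $l_c\to\infty$ (Theorem 1).
2. For each fixed $\delta>0$, replacement programs for Long Directed Cycle need $(4-\delta)^t$ states on polynomially many vertices (Theorem 2). So the long-cycle step and the packing step of Tian and Xiao each force the base $4$.
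3. Size $2^{T+o(t)}n^{O(1)}$ suffices, and a deterministic algorithm for minimum-cost KEP runs in this time (Theorem 3). It adapts ideas of Nederlof and of Fomin et al., and it stops after $t$ edges, as Tian and Xiao proposed.

The optimal base in the model therefore depends on $\lambda=l_c/t$ as follows.

| $\lambda$ | $\ge1$ | $[\frac34,1]$ | $[\frac12,\frac34]$ | $[\frac49,\frac12]$ | $[\frac13,\frac49]$ | $\to0$ |
|---|---|---|---|---|---|---|
| Base | $4$ | $4^\lambda$ | $2^{3/2}$ | $8^\lambda$ | $2^{4/3}$ | $\to2$ |

These are limits of a technique. They do not apply to algebraic cancellation, to matching algorithms, or to pruning that is justified by the rest of the input graph.

The difficulty is that a correct program need not keep its pieces disjoint. Two cycles that meet many times often contain a solution anyway. A program may also grow several cycles at once, in any order. We show that a state serving too many solutions contains pieces that meet only in places we choose. For two cycles, one common vertex leaves no solution. For one long cycle, we arrange several non-crossing collisions that pinch it into short cycles.

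We obtain this control from the "spread" argument used for sunflowers [Alweiss et al., 2021] and in communication complexity [Göös et al., 2016]. The use of a single collision is inspired by unique disjointness [Razborov, 1992].

## 2 Preliminaries

We assume $t\ge3$, write $[k]=\{1,\dots,k\}$, and take logarithms to base $2$. Fix $V,B,l_p,l_c,t$, and let $n=|V|$ and $N=|V\setminus B|$. An *edge set* is a set of pairs $(u,v)$ with $u\ne v$ and $v\notin B$. It is *good* if it contains a solution. A *minimal solution* is an inclusion-minimal good set.

**Replacement Programs.** A table entry of a dynamic program keeps one of several partial solutions. This is safe if the one kept works with every completion for which the entry is responsible.

**Definition 1.** A *state* is a pair $(\mathcal A,\mathcal Y)$ of families of edge sets such that $X\cup Y$ is good for all $X\in\mathcal A$ and $Y\in\mathcal Y$. A *join* is a triple of states. For a minimal solution $M$, a state *holds* $X\subseteq M$ if $X\in\mathcal A$ and $M\setminus X\in\mathcal Y$.

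Given a collection of states and joins among them, the *reached* subsets of $M$ are defined inductively:

- The empty set is reached.
- If $X\setminus\{e\}$ is reached for some $e\in X$, and some state holds $X$, then $X$ is reached.
- If disjoint nonempty sets $X_1,X_2$ are reached, and the states of some join hold $X_1$, $X_2$ and $X_1\cup X_2$ respectively, then $X_1\cup X_2$ is reached.

The collection is a *replacement program* if every minimal solution has a reached subset with at least $t$ edges. Its *size* is the number of states plus the number of joins.

Every minimal solution must be handled, because it may be the whole input graph. Adding single edges, computing representatives, and completing a set of $t$ edges are all free. The same definitions apply to Long Directed Cycle, where $B=\emptyset$ and a solution is a cycle of length at least $t$.

**Representative Sets.** A *$(p,q)$-table* is a pair $(\mathcal A,\mathcal Y)$ of families of edge sets with marks. Each $X\in\mathcal A$ has at most $p\le n$ marked vertices, and each $Y\in\mathcal Y$ has at most $q\le n$. We require $X\cup Y$ to be good whenever the two marked sets are disjoint. The table holds $X\subseteq M$ if $X\in\mathcal A$, $M\setminus X\in\mathcal Y$, and their marked sets are disjoint.

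The representative set technique compresses such a table to $\binom{p+q}{p}$ members, which is optimal for general set families [Bollobás, 1965]. A *representative-set program* is a set of tables such that each minimal solution has an edge ordering whose first $t$ nonempty prefixes are all held. Its *weight* is the sum of $\binom{p+q}{p}$ over its tables. The algorithm of Tian and Xiao has this form, with polynomially many tables and $p+q\le2t$.

**Lemma 1.** *A representative-set program of weight $W$ gives a replacement program of size $O(n^2W)$.*

*Proof.* For a $(p,q)$-table with $p+q>0$, form $F\subseteq V$ by including each vertex with probability $p/(p+q)$. Given two disjoint marked sets, $F$ contains the first and avoids the second with probability at least
$$\frac{p^pq^q}{(p+q)^{p+q}}\ge\frac1{(p+q+1)\binom{p+q}{p}}.$$
There are at most $3^n$ such pairs, so $O(n^2\binom{p+q}{p})$ sets $F$ serve them all. Each $F$ gives a state, formed by the members of $\mathcal A$ marked inside $F$ and the members of $\mathcal Y$ marked outside $F$. A $(0,0)$-table is already a state. ∎

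**Circuits.** A *$(\min,+)$ circuit* has an input gate for the cost of each possible edge, and binary $\min$ and $+$ gates. The next proof follows the standard analysis of such circuits [Jukna, 2015].

**Lemma 2.** *If a $(\min,+)$ circuit with $s$ gates computes the minimum cost of a solution for all nonnegative costs, then there is a replacement program of size at most $2s$.*

*Proof.* Expanding the circuit writes each gate $g$ as the minimum of a set $L_g$ of linear forms with nonnegative integer coefficients. Every form at the output has good support, as is seen by putting cost $0$ on its support and cost $1$ elsewhere.

Create a state for each gate $g$. Its family $\mathcal A$ consists of the supports of the forms in $L_g$. Its family $\mathcal Y$ consists of the supports of the nonnegative forms $y$ such that every member of $y+L_g$ is an output form. Create a join for each $+$ gate and its two inputs.

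Given a minimal solution $M$, put cost $1$ on $M$ and cost $|M|+1$ elsewhere. An optimal output form has value $|M|$ and has good support inside $M$. So it uses each edge of $M$ exactly once. In its parse tree, every gate holds the set of edges below it. Hence $M$ is reached. ∎

## 3 A Tight Lower Bound

If $l_c\le1$, put $T=t$. Otherwise put
$$L=\min(l_c,t-1),\qquad r=\lceil t/L\rceil,\qquad T=\max\Big\{rL,\ t-1+\Big\lfloor\frac{t-1}{r}\Big\rfloor\Big\}.$$
Then $t\le T\le2t-2$, and $T=2t-2$ when $l_c\ge t-1$. Our main result is the following.

**Theorem 1.** *Let $S$ be the size of a replacement program for KEP.*

1. *If $l_c\ge2$ and $N\ge(6t)^5$, then $S\ge2^T/(45\cdot3^r)$. If moreover $l_c\ge t-1$, then $S\ge4^t/540$.*
2. *If $l_p\ge1$ and $|B|,N\ge t$, then $S\ge\binom t{\lfloor t/2\rfloor}$.*

*In particular, when $N\ge(6t)^5$ and $|B|\ge t$, we have $S\ge2^{T-o(t)}$ if $l_p\ge1$ or $l_c\to\infty$.*

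An example gives the base $4$ for one processing order. Let $l_c=t-1$, and place $2t-2$ vertices on a circle. For each set $Q$ of $t-1$ vertices, let $C_Q$ visit $Q$ clockwise. If $x\in Q\cap Q'$, then no edge of $C_Q\cup C_{Q'}$ jumps over $x$. Every cycle of this union then contains $x$, so the union is not good. A program that finishes one cycle before starting the other therefore needs a separate state for each solution $C_Q\cup C_{\overline Q}$.

However, a sweep that grows both cycles together handles this family with polynomially many states. To defeat every order, we use all copies of one solution in a larger vertex set. Section 3.1 chooses this solution. Section 3.2 studies the copies served by one state or join, and Section 3.3 counts them.

### 3.1 Minimal Solutions

**Lemma 3.** *A minimal solution containing a path has exactly $t$ edges. Every minimal solution other than a single cycle has at most $T$ edges. If $l_c\ge2$ and $N\ge T$, then some minimal solution has exactly $T$ edges and consists of at most $r+1$ cycles, each of length at most $T/2$.*

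*Proof.* The last edge of a path can be deleted, which proves the first claim. Consider a minimal solution made of several cycles. Each has length at most $L$. With at most $r$ cycles, there are at most $rL$ edges. With more cycles, all but a shortest one have at most $t-1$ edges together. The shortest then has at most $\lfloor(t-1)/r\rfloor$ edges. This proves the second claim.

If $T=rL$, take $r\ge2$ cycles of length $L$. Otherwise $T>t$, so $\lfloor(t-1)/r\rfloor\ge2$. Divide $t-1$ edges as evenly as possible among $r$ cycles, and add one cycle of length $\lfloor(t-1)/r\rfloor$. In both cases all lengths are at most $L$ and at most $T/2$, and deleting any cycle leaves fewer than $t$ edges. ∎

The next lemma assigns each solution to a state or a join.

**Lemma 4.** *In any replacement program, a minimal solution with $m\le2t-2$ edges has a partition $X_1,X_2,X_3$ into sets of at most $\lceil m/2\rceil$ edges such that one of the following holds:*

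- *$X_3=\emptyset$ and a state holds $X_1$;*
- *the states of a join hold $X_1$, $X_2$ and $X_1\cup X_2$.*

*Proof.* Since $t>m/2$, there is a smallest reached set $X$ with $|X|>m/2$. If a join produces $X$, its two inputs have at most $m/2$ edges each, and the second case holds. Otherwise some $X\setminus\{e\}$ is reached. This set has $\lfloor m/2\rfloor$ edges, and every nonempty reached set is held by a state. ∎

### 3.2 Splits and Hybrids

Let $P$ be a disjoint union of cycles on the vertex set $[m]$, such that deleting any cycle leaves fewer than $t$ edges. We call its vertices *positions*. An *embedding* is an injection $\varphi:[m]\to V\setminus B$.

A *split* assigns each position to one of three *parts*. Each edge belongs to the part of its head, and $P_a$ denotes the edges in part $a$. A position is on the *boundary* if its successor lies in another part. The *hybrids* of two embeddings $\varphi,\psi$ are the edge sets
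$$\varphi(P_a)\cup\psi(P\setminus P_a),\qquad a=1,2,3.$$
A family of embeddings is *closed* for the split if every hybrid of two members contains vertex-disjoint cycles with at least $t$ edges in total.

**Lemma 5.** *Let $\mathcal F$ be a nonempty closed family, let $\kappa\ge1$, and let $N>m^2\kappa$. There are a set $I\subseteq[m]$ containing the boundary and a subfamily $\mathcal G$ whose members agree on $I$, such that:*

1. *$|\mathcal F|\le|\mathcal G|(N/\kappa)^{|I|}$;*
2. *a uniformly random member of $\mathcal G$ takes prescribed values at any $j$ positions outside $I$ with probability at most $(\kappa/N)^j$.*

*Proof.* Choose $I$ and values on $I$ to maximize $|\mathcal G|(N/\kappa)^{|I|}$, where $\mathcal G$ consists of the members with these values. Comparison with $I=\emptyset$ gives (1). Comparison with supersets of $I$ gives (2).

Call the positions outside $I$ *free*. For independent uniform $\varphi,\psi\in\mathcal G$, the probability that $\varphi(i)=\psi(j)$ for some free $i,j$ is at most $m^2\kappa/N<1$. Fix a pair with no such equality.

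Suppose that a boundary position $i$ is free, and consider the hybrid for the part of $i$. The map sending both $\varphi(j)$ and $\psi(j)$ to $j$ is well defined. It maps the edges of the hybrid bijectively to those of $P$. So distinct cycles of the hybrid correspond to distinct cycles of $P$ of the same lengths. The cycle through $i$ is missing, because $\varphi(i)$ has no outgoing edge. The other cycles have fewer than $t$ edges together, a contradiction. ∎

Since $I$ contains the boundary, hybrids within $\mathcal G$ have a simple form. The hybrid for part $a$ is the image of $P$ under the map that equals $\varphi$ on part $a$ and $\psi$ elsewhere.

For a nonempty family of embeddings, call a vertex $x$ *common at $i$* if at least a $1/(2mN)$ fraction of the family maps $i$ to $x$. By a union bound,

$$\text{at least half of the family takes a common value at every position.}\tag{1}$$

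### 3.3 One Collision Suffices

Now let $P$ be the solution from Lemma 3, so that $m=T$.

**Lemma 6.** *Let $N\ge(6t)^5$. Suppose that a split has $b$ boundary positions and that each part has at most $\lceil T/2\rceil$ positions. Then every closed family satisfies*
$$|\mathcal F|\le2\mathrm e\,(N/2)^T(2T)^{-b}.$$

*Proof.* Put $\kappa=11T$. Since $T\le2t$, we have $N>2T^3\kappa^2$. Take $I$ and $\mathcal G$ from Lemma 5. For each free $i$, let $U_i$ be the set of vertices common at $i$ in $\mathcal G$.

We claim that $U_i\cap U_j=\emptyset$ whenever $i$ and $j$ lie in different cycles and in different parts. Suppose that $x$ belongs to both sets. Draw $\varphi,\psi\in\mathcal G$ independently, conditioned on $\varphi(i)=x$ and $\psi(j)=x$. For every free $i'\ne i$ and every vertex $y$,
$$\Pr[\varphi(i')=y]\le(\kappa/N)^2\cdot2TN=2T\kappa^2/N.$$
Also, $\psi$ takes the value $x$ only at $j$. So any further equality $\varphi(i')=\psi(j')$ between free positions occurs with total probability at most $2T^3\kappa^2/N<1$.

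Hence some hybrid is exactly $P$ with $i$ and $j$ identified. Its only cycles are the images of the cycles of $P$, and two of these share a vertex. A packing must omit one of the two, so it has fewer than $t$ edges. This proves the claim.

Fix a vertex $x$. Any two free positions at which $x$ is common share a cycle or a part. If two of them lie in different cycles, they share a part. Any third one lies in a different cycle from at least one of the two, so it is in that part too. Thus all these positions lie in one cycle or in one part, and
$$\sum_{i\notin I}|U_i|\le\lceil T/2\rceil N.$$

Let $f=T-|I|$. By (1), the AM–GM inequality, and $z\le\mathrm e^{z-1}$,
$$|\mathcal G|\le2\prod_{i\notin I}|U_i|\le2\Big(\frac N2\Big)^{f}\Big(\frac{T+1}{f}\Big)^{f}\le2\Big(\frac N2\Big)^{f}\mathrm e^{|I|+1}.$$
The final bound also holds when $f=0$. Lemma 5 now gives
$$|\mathcal F|\le2\mathrm e\,(N/2)^T(2\mathrm e/\kappa)^{|I|}.$$
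The result follows from $2\mathrm e/\kappa<1/(2T)$ and $|I|\ge b$. ∎

We can now prove the main theorem.

*Proof of Theorem 1.* For each embedding $\varphi$, apply Lemma 4 to the minimal solution $\varphi(P)$. This assigns to $\varphi$ a split, together with a state or a join.

The embeddings with the same assignment form a closed family. Indeed, each hybrid is a copy of $P$ or has the form $X\cup Y$ with $X\in\mathcal A$ and $Y\in\mathcal Y$ for one state involved. It is therefore good. It contains no altruist, so its solution consists of cycles.

Let $P$ have $c$ cycles. A split is determined by the part of one position in each cycle, by its boundary, and by one of two choices at each boundary position. So at most $3^c\binom Tb2^b$ splits have $b$ boundary positions. By Lemma 6, the number of embeddings assigned to one state or join is at most
$$2\mathrm e\,3^c(N/2)^T\sum_b\binom TbT^{-b}\le2\mathrm e^2\,3^c(N/2)^T.$$
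There are at least $(1-T^2/N)N^T\ge0.99N^T$ embeddings. Hence $S\ge2^T/(15\cdot3^c)$. In general $c\le r+1$. For $l_c\ge t-1$ we have $c=2$ and $T=2t-2$. This proves part 1.

Part 2 follows the argument of Jerrum and Snir [1982] for the permanent. Consider the $t!$ perfect matchings from $t$ fixed altruists to $t$ fixed recipients. Suppose that one state holds $X\subseteq M$ and $X'\subseteq M'$. Then $X\cup(M'\setminus X')$ contains a perfect matching, so every endpoint of $X'$ is an endpoint of $X$. By symmetry, the two vertex sets are equal.

Thus a state or join in Lemma 4 determines the vertex sets of all three parts. It is assigned at most $|X_1|!\,|X_2|!\,|X_3|!\le\lfloor t/2\rfloor!\,\lceil t/2\rceil!$ matchings, which proves part 2.

Finally, if $l_c\to\infty$, then $r=o(t)$ and part 1 applies. If $l_p\ge1$, use part 1 when $l_c\ge\sqrt t$. Otherwise $T\le t+\sqrt t$, and part 2 applies. ∎

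Lemmas 1 and 2 give the following consequence.

**Corollary 1.** *Let $l_c\ge t-1$, $B=\emptyset$ and $n=(6t)^5$. Every representative-set program for KEP has weight at least $4^t/t^{O(1)}$. If it has $2^{o(t)}$ tables, then one of them has $p+q\ge2t-o(t)$. Every $(\min,+)$ circuit for minimum-cost KEP has at least $4^t/1080$ gates.*

## 4 Long Cycles via Many Collisions

One collision cannot destroy a cycle of length $2t$ or more, since one of the two resulting cycles is still long. We therefore need several collisions at once.

**Theorem 2.** *For every $\delta\in(0,1)$ there is a constant $C$ such that, for all sufficiently large $t$ and all $n\ge t^C$, every replacement program for Long Directed Cycle has at least $(4-\delta)^t$ states.*

*Proof.* Fix $\varepsilon\in(0,1/3)$ with $4^{1-3\varepsilon}\ge4-\delta$. Suppose that the number of states is $S\le4^{(1-3\varepsilon)t}$. Put
$$m=3t,\qquad K=\lceil15/\varepsilon\rceil,\qquad w=\lfloor\varepsilon t/(4K^2)\rfloor.$$
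Let $P$ be the cycle $1,2,\dots,m$. We use only embeddings into a fixed set of $N=t^C$ vertices. The integer $C\ge5$ depends only on $\varepsilon$ and is chosen in Step 4. Throughout, $t$ is sufficiently large.

**Step 1: A large family.** For each copy of $P$, take a smallest reached set with at least $t$ edges. It has at most $2t-2$ edges and is held by a state. This assigns to each embedding a state and a split into two parts, each with at least $t$ positions. Every hybrid of two embeddings with the same assignment contains a cycle of length at least $t$.

At most $2\binom mb$ such splits have $b$ boundary positions, and $\sum_b2\binom mbm^{-b}<5.5$. There are at least $0.99N^m$ embeddings. So some assignment, with $b$ boundary positions, is shared by at least $N^mm^{-b}/(6S)$ embeddings. Lemma 5 with $\kappa=m^2$ gives $I$ and $\mathcal G$ with
$$|\mathcal G|\ge N^{m-|I|}\,m^{|I|}/(6S).\tag{2}$$
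Since $|\mathcal G|\le N^{m-|I|}$, it follows that $|I|=O(t/\log t)$.

**Step 2: Usable windows.** List the free positions of each part in increasing order. Cut each list into *windows* of $w$ positions, leaving fewer than $w$ positions over. The number $\nu$ of windows is bounded in terms of $\varepsilon$.

For $\varphi\in\mathcal G$ and a window $W$, let $d_W(\varphi)$ be the least integer $d\ge0$ such that at most a $2^dN^{-w}$ fraction of $\mathcal G$ agrees with $\varphi$ on $W$. At most $2^{1-d}N^w$ restrictions to $W$ have the value $d$. There are at most $w\log N+2\le t^2$ possible values. Hence all the $d_W$ are constant on a subfamily $\mathcal G'$ with
$$t^{-2\nu}|\mathcal G|\le|\mathcal G'|\le N^{m-|I|}\prod_W2^{1-d_W}.$$
Together with (2), this gives $\sum_Wd_W\le2(1-3\varepsilon)t+O(\log t)$.

Choose $\theta$ uniformly from $[0,2-2\varepsilon]$. Call a window of part 1 *usable* if $d_W\le\theta w$. Call a window of part 2 usable if $d_W\le(2-2\varepsilon-\theta)w$. Usable windows $W,W'$ of different parts then satisfy
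$$d_W+d_{W'}\le(2-2\varepsilon)w.\tag{3}$$

A window is unusable with probability at most $d_W/((2-2\varepsilon)w)$. So we can fix $\theta$ such that the unusable windows contain at most $(1-2\varepsilon)t+O(\log t)$ positions. Call a position usable if it lies in a usable window. Counting $I$ and the leftovers as well, at most $(1-\varepsilon)t$ positions are not usable. In particular, each part has at least $\varepsilon t$ usable positions.

**Step 3: Choosing the chords.** Divide $[m]$ into $K$ intervals whose numbers of usable positions differ by at most one. Each interval has between $t/K$ and $\varepsilon t/5+1$ usable positions. Therefore

$$\text{any four intervals contain fewer than }t\text{ positions in total.}\tag{4}$$

Give each interval a *type* $a\in\{1,2\}$ so that it has at least $\varepsilon t/(2K)$ usable positions of part $a$, and so that both types occur. To do this, first give type 1 to an interval with at least $\varepsilon t/K$ usable positions of part 1. At least $\varepsilon t/2$ usable positions of part 2 lie outside it, so another interval can take type 2. Every other interval takes its majority type.

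Windows of one part do not interleave, and $\varepsilon t/(2K)\ge(K+2)w$. So each interval contains at least $K$ whole usable windows of its type.

Regard the intervals as the corners of a convex $K$-gon. Take a maximal set of non-crossing diagonals that join corners of different types, and let $k<K$ be their number. Each resulting polygon has corners of both types. In a polygon with at least five corners, the diagonals form a connected graph, so one of them joins different types. By maximality, every resulting polygon has at most four corners.

Give each end of each diagonal its own usable window, inside its interval and of the interval's type. At each corner, assign the windows in the planar order of the diagonals. Then any choice of one position from each assigned window gives $k$ non-crossing chords of $P$ with distinct ends.

Identifying the two ends of each chord creates $k$ cut vertices. The only remaining cycles are the boundaries of the regions cut out by the chords. Each lies within four intervals, so by (4) it has length less than $t$.

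**Step 4: Realizing the chords.** Start with $\mathcal H_1=\mathcal H_2=\mathcal G'$ and process the diagonals one at a time. Each step will keep at least a $1/(2mN)$ fraction of each family. Thus both families always contain a $t^{-O(1)}$ fraction of $\mathcal G$.

Let the current diagonal have windows $W$ in part 1 and $W'$ in part 2. Let $U_i$ and $U'_j$ be the sets of common vertices for $\mathcal H_1$ and $\mathcal H_2$. Each restriction to $W$ occurs at most $2^{d_W}N^{-w}|\mathcal G|$ times in $\mathcal H_1$. By (1),
$$\prod_{i\in W}|U_i|\ge t^{-O(1)}\,2^{-d_W}N^w.$$
Since $w=\Theta(t)$, some $i\in W$ has $|U_i|\ge2^{-d_W/w-o(1)}N$. The corresponding bound holds for some $j\in W'$. By (3), $|U_i||U'_j|>N^2/4$, so the two sets share a vertex $x$. Restrict $\mathcal H_1$ to the members with value $x$ at $i$, and $\mathcal H_2$ to those with value $x$ at $j$.

After all $k$ steps, draw $\varphi\in\mathcal H_1$ and $\psi\in\mathcal H_2$ independently. Let $i'$ be a free position of part 1 that is not a chord end. By Lemma 5, every vertex $y$ satisfies
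$$\Pr[\varphi(i')=y]\le(\kappa/N)^{k+1}(2mN)^k\,t^{2\nu}\le t^{C_0}/N,$$
where the integer $C_0\ge2$ depends only on $\varepsilon$. The value of $\varphi$ at a chord end is taken by $\psi$ only at the other end, because $\psi$ is injective.

Set $C=C_0+3$. An unwanted collision between the two parts then has probability at most $m^2/t^3<1$. So some hybrid is exactly $P$ with the ends of the $k$ chords identified. By Step 3 it has no cycle of length at least $t$, contradicting Step 1. ∎

## 5 A Matching Deterministic Algorithm

We now show that the lower bounds are attained. The block-by-block update below is an idea of Nederlof [2025]; we store explicit packings so that they can be completed by a shortest path. The replacement argument for long cycles is from Fomin et al. [2016].

**Theorem 3.** *For all $l_p$ and $l_c$, KEP has a replacement program of size $2^{T+O(\sqrt t\log^2t)}n^{O(1)}$ without joins. Minimum-cost KEP can be solved deterministically within the same bound, counting additions and comparisons of costs as single steps. Both statements hold for Long Directed Cycle with $2t$ in place of $T$.*

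Put $k=T$ if $l_c<t$, and $k=2t$ otherwise. Then $k\le T+2$.

A sequence of edges is *admissible* if it traverses vertex-disjoint components in the following order. First come feasible paths, sorted by their altruists in a fixed order. Then come feasible cycles. The last cycle may be unfinished, that is, a path outside $B$ with fewer than $l_c$ edges. These are ordered versions of the semi-feasible packings of Tian and Xiao.

The *signature* of a sequence records its length and, if it is nonempty, the first vertex, last vertex and length of its last component. For an admissible listing $e_1,\dots,e_m$ of a minimal solution, let $Z_j$ be the set of heads of $e_{j+1},\dots,e_{\min(m,k)}$.

**Lemma 7.** *Let $X$ be admissible, with the signature of $e_1,\dots,e_j$ and with no head in $Z_j$.*

1. *If $j<\min(m,k)$, then $Xe_{j+1}$ is admissible and has the signature of $e_1,\dots,e_{j+1}$.*
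2. *If $j\le t$, then $Xe_{j+1}\cdots e_m$ either lists a solution admissibly or contains a solution with fewer than $m$ edges.*

*Proof.* The head of $e_{j+1}$ lies in $Z_j$, so it is not a head of $X$. This suffices when $e_{j+1}$ continues the last component. If it starts a path, its altruist comes after all those in $X$. If it starts a cycle and $j>0$, then $m\le k$ by Lemma 3, so its tail also lies in $Z_j$. This proves (1).

If $m\le k$, repeating (1) proves (2). The case $j=0$ is trivial. Otherwise the solution is one cycle, $k=2t$, and $X$ is a path from some $v$ to some $u$. Follow $e_{j+1},\dots,e_m$ from $u$ until it first returns to $X$. This takes more than $2t-j\ge t$ edges. If the return is at $v$, we get a cycle of length $m$. Otherwise, closing along $X$ gives a cycle of length at least $t$ and less than $m$. ∎

*Proof of Theorem 3.* Let $s=\lceil\sqrt k\rceil$. We use two known families, each constructible in time polynomial in its size, $k$ and $n$ [Alon et al., 1995; Naor et al., 1995].

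- There are $k^{O(1)}\log n$ maps $h:V\to[k^2]$ such that every set of at most $k$ vertices is mapped injectively by one of them.
- There is a family $\mathcal U$ of $2^ss^{O(\log s)}\log k$ subsets of $[k^2]$ with the following property. For disjoint $D,D'\subseteq[k^2]$ with $|D|+|D'|\le s$, some member contains $D$ and avoids $D'$.

**The table.** Try every map $h$ and every division of $[k^2]$ into $s$ intervals, called *blocks*. A vertex $x$ belongs to the block of $h(x)$. A *cell* specifies a signature of length at most $t$, a number of heads in each block, and sets $F_1,\dots,F_s\in\mathcal U$. Its set $F$ consists of the vertices $x$ with $h(x)\in F_i$, where $i$ is the block of $x$.

A cell accepts the admissible sequences that have its signature and counts and have all heads in $F$. It keeps a cheapest accepted sequence among those offered to it. Over all trials, the number of cells is
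$$k^{O(s)}|\mathcal U|^sn^{O(1)}=2^{k+O(\sqrt k\log^2k)}n^{O(1)}.$$

Offer the empty sequence to all cells, and then process cells by increasing length. For each stored $X$ with fewer than $t$ edges, consider each edge $e$ of $G$, and let $i$ be the block of its head. Offer $Xe$ to the cells whose sets differ from the current ones at most in $F_i$. Only $|\mathcal U|=2^{O(\sqrt k)}$ of these cells have the right signature and counts.

A stored sequence with $t$ edges is a solution unless it ends in an unfinished cycle. In that case, use Bellman–Ford to find a cheapest way of closing the cycle within the cap, avoiding the other stored vertices. Return the cheapest solution found. The running time is as claimed.

**Correctness.** Take a cheapest solution with the fewest edges, and list it admissibly as $e_1,\dots,e_m$. It is minimal. In some trial, $h$ is injective on $Z_0$ and each block contains at most $s$ vertices of $Z_0$.

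We claim that for each $j\le t$, some cell with $F\cap Z_j=\emptyset$ stores a sequence $X_j$ that has the signature and counts of $e_1,\dots,e_j$ and no greater cost. For $j=0$ this follows from the property of $\mathcal U$.

For the induction step, $X_je_{j+1}$ is admissible by Lemma 7. Let $i$ be the block of the new head. Within this block, let $D$ be the hash values of the heads of $X_je_{j+1}$, and let $D'$ be those of $Z_{j+1}$. These sets are disjoint, because the old heads lie in $F$ and $h$ is injective on $Z_0$. The counts give $|D|+|D'|\le s$. Replacing $F_i$ by a member of $\mathcal U$ that contains $D$ and avoids $D'$ gives the required cell.

By minimality, the edges $e_{t+1},\dots,e_m$, if there are any, form the rest of the last cycle. The second alternative of Lemma 7(2) would give a solution with no greater cost and fewer edges. Hence these edges complete $X_t$, and the algorithm finds an optimum.

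**The replacement program.** Each cell gives a state. Its family $\mathcal A$ consists of the edge sets of all sequences it would accept. Its family $\mathcal Y$ consists of the suffixes $\{e_{j+1},\dots,e_m\}$ of admissible listings of minimal solutions, where the prefix has the cell's signature and $Z_j\cap F=\emptyset$. This is a state by Lemma 7(2). By the choice of the two families, every prefix of length at most $t$ is held by some state.

For Long Directed Cycle, set $B=\emptyset$ and $l_c=n$, and allow only sequences with at most one component. ∎

## 6 Conclusion and Discussion

Within replacement programs, the base $6.855$ of Tian and Xiao can be lowered to $4$ and no further. Stopping after $t$ edges is possible, but it does not remove the doubling. A smaller cycle cap lowers the base to $2^{T/t}$, which is optimal when chains are allowed or the cap grows.

Two questions remain. First, with no chains and a constant cycle cap $l_c\ge2$, our bounds place the base only between $2\cdot3^{-1/l_c}$ and $2$. Second, the algorithm of Theorem 3 inspects the packings it stores, so it is not a $(\min,+)$ circuit. Our lower bounds apply to those circuits, but we have not shown that they are tight there.
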